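# The Price of Stability of Spatial QoS Satisfaction Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a QoS satisfaction game, each wireless user looks for a channel whose congestion does not exceed its threshold. Southwell, Chen and Huang showed that when all users interfere, the price of anarchy is at most the ratio of the largest to the smallest threshold, and some equilibrium is optimal if the users or the channels are homogeneous. They left the extension to interference graphs open. We determine how far these guarantees extend. If all positive thresholds lie in $[a,b]$, the worst-case price of stability is exactly
$$\max\Big\{1,\ \frac{a+b-2}{a},\ \frac{2(b-1)}{a+1}\Big\}.$$
With $C\ge2$ homogeneous channels and at most $N$ users, it is $\Theta\big(1+\min\{b/a,\sqrt{N/(aC)}\}\big)$ for all values of the four parameters. When all thresholds equal $T\ge3$, it is exactly $2-2/T$ for every number of channels. We also find the worst-case price of anarchy, which is $6$ on unit disk graphs, and $2-a/b$ on complete graphs with all thresholds in $[a,b]$.

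## I. Introduction

Applications such as voice and video need a fixed data rate and gain little from a higher one. A network carrying such traffic should satisfy as many users as it can. An operator may try to do this centrally, or may let the users choose their own channels. Between these approaches lies a third: the operator proposes an allocation that no user wants to leave.

Southwell, Chen and Huang [1] introduced *QoS satisfaction games* to study this problem. They proved that selfish updates always reach a pure Nash equilibrium, even when interference is described by a graph. Their efficiency results, however, assume that every two users interfere. Under that assumption they prove three statements [1, Theorems 3–5].

- If all thresholds lie in $[a,b]$ with $a\ge1$, the price of anarchy is at most $\min\{N,b/a\}$.
- With homogeneous users, every equilibrium is optimal.
- With homogeneous channels, some equilibrium is optimal.

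They list the extension to spatial games as future work. In this paper we show that all three statements fail on graphs, even for the *best* equilibrium, and we find the tight bounds that replace them.

### A. Related Work

The non-spatial game is equivalent to group activity selection with decreasing approval preferences, for which Darmann et al. [2] showed that stable assignments exist. Rosner and Tamir [3] study the same allocation problem as matching with pair-dependent bounds. Their strongly maximal matchings play the role of equilibria, and they prove a factor $2$ guarantee for them. This is the complete-graph case of our Theorem 1(1). Halldórsson et al. [4] obtained constant bounds on the price of anarchy on unit disk graphs, in a spectrum game that corresponds to all thresholds being $1$.

With one channel and a common threshold $k$, an equilibrium is a vertex set that is both $k$-independent and $k$-dominating. Favaron [5] proved that such sets exist, using the potential $k|S|-e(S)$, where $e(S)$ counts the edges inside $S$. The potential in [1] has the same form. The potential method for the price of stability [6], applied to Favaron's function, readily gives an upper bound of $2b/(a+1)$. We correct that function to obtain the exact value. Most of our work is in the lower bounds, which must control every equilibrium of a game. We know of no earlier tight bounds on the price of stability of these spatial games.

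Our constructions borrow several tools. One uses a weak form of the perfect packing theorem [7], in a layout suggested by spatial coupling in coding theory [8]. The others use random dispersers [9] and the deletion method for sparse hypergraphs [10]. We prove the versions that we need.

### B. Contributions

- *Price of anarchy:* We give a tight bound that depends only on the local structure of the graph. For complete graphs, we replace the bound $b/a$ of [1] by the exact value $2-a/b$ (Theorem 1).
- *Exact price of stability:* We determine its worst case for every range of thresholds (Theorem 2), and for homogeneous users with any number of channels (Theorem 3).
- *A square-root law for homogeneous channels:* With one channel, the best equilibrium can lose a factor of order $N$. With $C\ge2$ homogeneous channels, the worst loss has order $1+\sqrt{N/C}$. We determine the order jointly in $N,C,a,b$ (Theorem 4), and obtain explicit constants in two regimes (Theorem 5).

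Section II defines the game, Section III presents the results, and Section IV concludes. The proofs of the theorems appear in the Appendix.

## II. Spatial QoS Satisfaction Game

### A. Game model

We use the threshold form of the model in [1]. A game consists of:

- $N$ **users**, who are the vertices of an undirected **interference graph** $G$;
- $C$ **channels**;
- an integer **threshold** $T_n^c\ge0$ for each user $n$ and channel $c$.

A zero threshold means that the user can never be satisfied on that channel. We assume that some threshold is positive.

Each user is either **active** on one channel or **dormant**. User $n$ is **blocked** on $c$ if at least $T_n^c$ of its neighbors are on $c$. An active user is **suffering**, with utility $-1$, if it is blocked on its own channel. Otherwise it is **satisfied**, with utility $1$. Dormant users have utility $0$.

The **channels are homogeneous** if $T_n^c$ does not depend on $c$. The **users are homogeneous** if it does not depend on $n$.

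### B. Key game concepts

A strategy profile is **natural** if nobody suffers. We write $S_c(\boldsymbol x)$ for the set of users on channel $c$ in profile $\boldsymbol x$.

**Definition 1 (Equilibrium).** A pure Nash equilibrium, or *equilibrium*, is a profile in which no user can raise its utility alone. Equivalently, it is a natural profile in which every dormant user is blocked on every channel.

**Definition 2 (Social Welfare).** The welfare $W(\boldsymbol x)$ is the sum of the utilities. Its maximum is $W^*$.

Making a suffering user dormant raises the welfare, so optimal profiles are natural. The welfare of a natural profile is its number of active users.

**Definition 3 (Prices of Anarchy and Stability).** The $\mathrm{PoA}$ and $\mathrm{PoS}$ of a game are the largest and smallest values of $W^*/W(\boldsymbol y)$ over its equilibria $\boldsymbol y$. The *worst case* over a class of games is the supremum.

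**Definition 4 (Local Independence).** We write $\kappa$ for the largest number of pairwise non-adjacent users in a closed neighborhood of $G$.

Complete graphs have $\kappa=1$, and unit disk graphs have $\kappa\le5$.

## III. Efficiency of Equilibria

### A. Price of anarchy

We begin with the worst equilibrium.

**Theorem 1.**
1. *Every game has $\mathrm{PoA}\le\kappa+1$. For each $\kappa\ge1$ this is the worst case, even with homogeneous channels. On unit disk graphs the worst case is $6$.*
2. *On complete graphs with all thresholds in $[a,b]$, where $a\ge1$, the worst-case $\mathrm{PoA}$ is exactly $2-a/b$.*

The proof is in Appendix A. Choosing the best equilibrium cannot improve the first bound much. Take one channel and a star with $\kappa$ leaves of threshold $1$, whose center has threshold $\kappa+1$. The center is never blocked, so it is the only active user in any equilibrium, and $\mathrm{PoS}=\kappa$.

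### B. Price of stability

Thresholds alone do not bound the $\mathrm{PoA}$, as a star with all thresholds $1$ shows. They do bound the $\mathrm{PoS}$. For integers $1\le a\le b$, define
$$
\rho(a,b)=\begin{cases}
1,& b\le2,\\
(a+b-2)/a,& b\ge3,\ b\le a+1,\\
2(b-1)/(a+1),& b\ge a+2.
\end{cases}
$$
This equals the maximum displayed in the abstract, and $\rho(a,b)\le 2b/(a+1)$.

**Theorem 2.** *Over all games whose positive thresholds lie in $[a,b]$, the worst-case $\mathrm{PoS}$ is exactly $\rho(a,b)$. This value is approached by one-channel games with a unique equilibrium.*

The proof is in Appendix B. For $a\ge3$ we have $\rho(a,b)>b/a$, so even the best spatial equilibrium can violate the bound of [1].

The case $(a,b)=(3,7)$ illustrates the construction. Arrange triangles $K_1,\dots,K_L$ of users with threshold $3$. Add users $u_1,\dots,u_{L+2}$ with threshold $7$, and join $u_k$ to those of $K_{k-2},K_{k-1},K_k$ that exist. If the earlier users $u_j$ are active, these triangles contain at most $1$, $2$ and $3$ active users. So $u_k$ is not blocked and must be active too. In the end every triangle is dormant, and the $\mathrm{PoS}$ is at least $3L/(L+2)$.

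### C. Games with homogeneous users

Homogeneous users limit the loss to a constant factor, but they do not remove it.

**Theorem 3.** *Fix $C\ge1$ and $T\ge3$. Over games with $C$ channels, homogeneous users and thresholds at most $T$, the worst-case $\mathrm{PoS}$ is exactly $2-2/T$. The same holds if all thresholds equal $T$.*

The proof is in Appendix C. With one channel, the theorem sharpens Favaron's result. For $k\ge3$, every graph has a $k$-independent $k$-dominating set whose size is at least $k/(2k-2)$ times the $k$-independence number. This constant is best possible.

### D. Games with homogeneous channels

With one channel and at most $N$ users, the worst-case $\mathrm{PoS}$ is $\Theta(1+\min\{b,N\}/a)$. For the upper bound, use Theorem 2 and note that a non-optimal equilibrium has at least $a$ active users. For the lower bound, when $N>a$, take $K_{a,m}$ with $m=\min\{b-1,N-a\}$. Give threshold $b$ to the side of size $a$ and threshold $a$ to the other side. Only the first side is active in equilibrium.

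A second identical channel changes the dependence on $N$.

**Theorem 4.** *Let $C\ge2$. Every game with $C$ homogeneous channels, at most $N$ users and thresholds in $[a,b]$, where $a\ge1$, satisfies*
$$\mathrm{PoS}\le1+\sqrt{\frac{2N}{(a+1)C}}. \tag{1}$$
*The worst-case $\mathrm{PoS}$ over these games is*
$$\Theta\left(1+\min\left\{\frac ba,\ \sqrt{\frac N{aC}}\right\}\right),$$
*where the implied constants are independent of $N,C,a,b$.*

The proof is in Appendix D. The upper bound holds because one channel can absorb every user whose threshold exceeds its load. Theorem 2 then applies to the other channels with a smaller value of $b$.

The lower bound is harder, because a good equilibrium may group the troublesome users on channels where they do little harm. Our construction supplies such users at many scales, so that every grouping fails on almost every channel.

The constants in Theorem 4 are large. Two further constructions give much better ones.

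**Theorem 5.**
1. *For $N=2k^2$ with integer $k\ge2$, some game with two homogeneous channels and smallest threshold $1$ has $\mathrm{PoS}\ge\sqrt{N/2}-1$. Hence (1) is tight there up to an additive $2$.*
2. *Let $C,a\ge1$ and $b=ah+1$ for an integer $h\ge2$. Over games with $C$ homogeneous channels and thresholds in $[a,b]$, the worst-case $\mathrm{PoS}$ is at least $\rho(a,b)/2$.*

The proof is in Appendix E. In the range of part 2, no number of homogeneous channels improves Theorem 2 by more than a factor of two.

## IV. Conclusion

We have found tight replacements, on interference graphs, for the efficiency guarantees of [1]. The worst equilibrium is governed by local independence. The best equilibrium is governed by the range of thresholds and, for two or more homogeneous channels, by the square root of the number of users per channel.

Two constants remain open. For a given $\kappa\ge2$, we know only that the worst-case $\mathrm{PoS}$ lies in $[\kappa,\kappa+1]$, and so in $[5,6]$ on unit disk graphs. We also have not determined the leading constant in Theorem 4 in general.

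## Appendix

In the constructions, we call low-threshold users *fragile* and high-threshold users *tolerant*.

### A. Proof of Theorem 1

Let $\boldsymbol y$ be an equilibrium and $\boldsymbol x^*$ an optimum. Let $O_c$ be the set of users who are on $c$ in $\boldsymbol x^*$ and dormant in $\boldsymbol y$.

*Part 1.* Let $d(v)$ be the degree of $v$ in $G[O_c]$. Each $v\in O_c$ is satisfied in $\boldsymbol x^*$ and blocked on $c$ in $\boldsymbol y$. It therefore has at least $T_v^c\ge1+d(v)$ neighbors in $S_c(\boldsymbol y)$. Hence
$$|O_c|\le\sum_{u\in S_c(\boldsymbol y)}\ \sum_{v\in O_c,\ v\sim u}\frac1{1+d(v)}.$$

The Caro–Wei theorem [11] states that every graph $H$ has an independent set of size at least $\sum_v 1/(1+\deg_H v)$. Apply it to the graph induced by the neighbors of $u$ in $O_c$, whose degrees are at most $d(v)$. This bounds each inner sum by $\kappa$. Thus
$$W^*\le W(\boldsymbol y)+\sum_c|O_c|\le(\kappa+1)W(\boldsymbol y).$$

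For tightness, take a central clique of $C$ users with threshold $C$. Join it completely to $\kappa$ disjoint cliques, each with $C-1$ users of threshold $1$. Placing one central user on each channel, with everyone else dormant, is an equilibrium of welfare $C$. Yet everyone can be satisfied if the central users share one channel. The ratio is $\kappa+1-\kappa/C$, which tends to $\kappa+1$.

For $\kappa=5$ this is a unit disk graph. Place the cliques at the center and vertices of a regular pentagon of circumradius $1$.

*Part 2.* We may assume that someone is dormant in $\boldsymbol y$, so every channel has load at least $a$ in $\boldsymbol y$. Let $P=\{c:O_c=\emptyset\}$, and let $m$ be the number of users on these channels in $\boldsymbol x^*$. Then $m\le W(\boldsymbol y)$ and $m\le b|P|$.

For $c\notin P$, any $v\in O_c$ gives $|S_c(\boldsymbol x^*)|\le T_v^c\le|S_c(\boldsymbol y)|$. Therefore
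$$W^*\le m+W(\boldsymbol y)-a|P|\le W(\boldsymbol y)+(1-a/b)m\le(2-a/b)W(\boldsymbol y).$$

For tightness, take $b$ homogeneous channels, $ab$ users with threshold $b$, and $a(b-a)$ users with threshold $a$. Placing $a$ users of the first kind on each channel is an equilibrium. Packing them onto $a$ channels leaves room to satisfy everyone. $\square$

### B. Proof of Theorem 2

The upper bound follows by applying the next lemma to an optimum.

**Lemma 1.** *Suppose the positive thresholds on each channel $c$ lie in $[a_c,b_c]$. For every natural profile $\boldsymbol x$, there is an equilibrium $\boldsymbol y$ with $|S_c(\boldsymbol y)|\ge|S_c(\boldsymbol x)|/\rho(a_c,b_c)$ for all $c$.*

*Proof.* Starting from $\boldsymbol x$, repeat the following step until the profile is an equilibrium. A dormant user $v$ joins a channel $c$ on which it is not blocked. Suffering users then become dormant, one at a time, until the profile is natural again.

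A step affects only channel $c$, so we drop $c$ from the notation. Let $d\le T_v-1$ be the number of neighbors of $v$ on the channel when it joins. Let $J$ be the set of users who leave. Only neighbors of $v$ can suffer, so $|J|\le d$. Each $n\in J$ had fewer than $T_n$ neighbors on the channel before the step. It therefore has exactly $T_n$ when it leaves.

For a function $\theta$ on $\{a,\dots,b\}$, define
$$\Psi(S)=\sum_{n\in S}\big(T_n+\theta(T_n)\big)-e(S).$$
The step changes $\Psi$ by
$$(T_v-d)+\theta(T_v)-\sum_{n\in J}\theta(T_n). \tag{2}$$
For $\theta\equiv0$ this is at least $1$, so the process terminates. If $b\le2$, then $|J|\le1$, so the load never falls and we are done.

Otherwise, put $\theta^+=\max\{0,\max_t\theta(t)\}$. By (2), $\Psi$ never decreases provided that
$$1+\theta(t)\ge(t-1)\theta^+\quad\text{for all }a\le t\le b. \tag{3}$$
Define
$$\lambda=\min_t\Big(\frac{t+1}2+\theta(t)\Big),\qquad \Lambda=\max_t\big(t+\theta(t)\big).$$
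In a natural profile, $0\le e(S)\le\sum_{n\in S}(T_n-1)/2$, so $\lambda|S|\le\Psi(S)\le\Lambda|S|$. Under (3), the final load is therefore at least $\lambda/\Lambda$ times the initial load. We choose $\theta$ as follows.

| Case | $\theta$ | $\lambda$ | $\Lambda$ |
|---|---|---|---|
| $b=a\ge3$ | $\theta(a)=\frac1{a-2}$ | $\frac{a(a-1)}{2(a-2)}$ | $\frac{(a-1)^2}{a-2}$ |
| $b=a+1\ge3$ | $\theta(a)=\frac1{2(a-1)}$, $\theta(b)=\theta(a)-\frac12$ | $\frac{a^2}{2(a-1)}$ | $\frac{a(2a-1)}{2(a-1)}$ |
| $b\ge a+2$ | $\theta(b)=-1$, and $0$ elsewhere | $\frac{a+1}2$ | $b-1$ |

In each row, (3) holds with equality at $t=b$ and strictly at any smaller $t$. Also $\Lambda/\lambda=\rho(a,b)$. $\square$

The lower bound is trivial for $b\le2$. For $b\ge3$ and $b\le a+1$, take one channel and the graph $K_{a,b-1}$. Give threshold $b$ to the side of size $a$ and threshold $a$ to the other side. The first side is never blocked, so it is active in every equilibrium and forces the second side to be dormant. Omitting just one user of the first side satisfies all $a+b-2$ others. Hence $\mathrm{PoS}\ge(a+b-2)/a$.

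The remaining case needs a packing lemma.

**Lemma 2.** *Let $1\le a\le B$. There is a nonempty finite list of bins, each a multiset of sizes from $\{1,\dots,a\}$ with sum $B$, in which all sizes $1,\dots,a$ occur equally often.*

*Proof.* We use induction on $a+B$.

If $B\le2a$, take the bins $\{i,B-i\}$ for $B-a\le i\le a$, discarding zeros. Every size from $\max\{1,B-a\}$ to $a$ occurs twice. If $B-a-1\ge1$, induction gives a list for $(B-a-1,B)$, in which each remaining size occurs, say, $r$ times. Combine $r$ copies of the first list with two copies of the second.

If $B>2a$, take lists for $(a,a)$ and $(a,B-a)$. Replicate them until they have equally many bins, and merge their bins in pairs. $\square$

Let $b\ge a+2$, and apply Lemma 2 with $B=b-1$. Suppose there are $m$ bins and each size occurs $r$ times, so that
$$m(b-1)=ra(a+1)/2.$$
Label the items of size $i$ as $(i,1),\dots,(i,r)$. For a large $L$, build a one-channel game as follows.

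- For $1\le\ell\le L$ and $1\le j\le r$, there is a clique $K(\ell,j)$ of $a$ fragile users with threshold $a$.
- For each *layer* $1\le k\le L+a-1$ and each bin $\beta$, there is a tolerant user $u(k,\beta)$ with threshold $b$.
- For each item $(i,j)\in\beta$, user $u(k,\beta)$ is joined to all of $K(k-a+i,j)$, if that clique exists.

Thus $K(\ell,j)$ has exactly $a$ tolerant neighbors, one in each of the layers $\ell,\dots,\ell+a-1$.

Fix an equilibrium. We show by induction on $k$ that all users in layer $k$ are active. The clique attached to $u(k,\beta)$ through an item of size $i$ has $a-i$ tolerant neighbors in earlier layers. These are active, so the clique has at most $i$ active users. Summing over the items of $\beta$, user $u(k,\beta)$ has at most $b-1$ active neighbors. It is not blocked, so it is active.

Every fragile user now has $a$ active tolerant neighbors and must be dormant. So the equilibrium is unique and has welfare $m(L+a-1)$. Activating exactly the fragile users gives welfare $arL$. As $L\to\infty$, the ratio tends to $ar/m=2(b-1)/(a+1)$. $\square$

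### C. Proof of Theorem 3

For the upper bound, apply Lemma 1 with $a_c=b_c$, noting that $\rho(t,t)\le2-2/T$ for $1\le t\le T$.

The *join* of disjoint graphs, called *blocks*, is formed by adding all edges between different blocks. A channel is *mixed* if it carries users from at least two blocks. A block *owns* a nonempty channel if it contains all of that channel's users.

**Lemma 3.** *In a natural profile on a join with thresholds at most $b$, a mixed channel carries at most $2b$ users.*

*Proof.* Choose two users on the channel from different blocks. Every user on the channel is a neighbor of one of them, and each of the two has fewer than $b$ neighbors there. $\square$

Take the join of $C$ blocks, each consisting of $m$ disjoint copies of $K_{T,T-1}$. Set all thresholds to $T$. Assign block $c$ to channel $c$, omitting one user from the larger side of each copy. This gives $W^*\ge(2T-2)mC$.

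Now fix an equilibrium. At most $2TC$ users are on mixed channels. A block that owns $j\ge2$ channels has only $(2T-1)m\le jTm$ users.

Suppose a block owns exactly one channel $c$, and consider a copy of $K_{T,T-1}$ in it with no user on a mixed channel. The users on its larger side are not blocked on $c$. They are therefore active, and necessarily on $c$. This excludes the smaller side, so the copy has exactly $T$ active users.

At most $2TC$ copies in the whole graph contain a user on a mixed channel, and each has fewer than $2T$ users. The welfare is thus at most $TmC+O(T^2C)$. Letting $m\to\infty$ gives the ratio $2-2/T$. $\square$

### D. Proof of Theorem 4

*1) Upper bound.* Let $U_1$ be the set of all users. For $j=1,\dots,C$, let $S_j$ be the active set of a best equilibrium of the one-channel game on $G[U_j]$. Put $U_{j+1}=U_j\setminus S_j$.

Placing each $S_j$ on channel $j$ gives an equilibrium, because each remaining user is blocked by every $S_j$. Write $s_j=|S_j|$ and $s=\sum_js_j$. We may assume $s<W^*$.

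Some channel of an optimum carries a set $O$ of at least $(W^*-s)/C$ users from $U_{C+1}$. Since the channels are homogeneous, $O$ is a natural active set in each of the one-channel games.

Let $i<j$ be two channels with the smallest loads, so that $s_is_j\le(s/C)^2$. Every user in $U_j$ is blocked by $S_i$, and hence has threshold at most $s_i$. Theorem 2, applied to $G[U_j]$, gives
$$\frac{W^*-s}{C}\le|O|\le\frac{2s_i}{a+1}\,s_j\le\frac{2s^2}{(a+1)C^2}.$$
Put $R=W^*/s$, so that $s\le N/R$. Then
$$(R-1)^2\le R(R-1)\le\frac{2N}{(a+1)C},$$
which proves (1). Together with $\rho(a,b)\le2b/a$, this gives the claimed upper order.

*2) A covering lemma.*

**Lemma 4.** *Let $D,t,r,w$ be positive integers with $r\le w$, $t>16\ln(4eD)$ and $t^2\ge16r\ln(ew/r)$. There is a bipartite graph between a set $Q$ of $4Dt$ vertices and a set of $w$ sites such that:*

*(i) every site has at most $Dt^2/r$ neighbors;*

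*(ii) for every $t$-element subset of $Q$, fewer than $r$ sites have no neighbor in it.*

*Proof.* Each site draws $\Delta=\lfloor Dt^2/r\rfloor\ge Dt^2/(2r)$ neighbors independently and uniformly, with replacement. A given set of $t$ vertices and a given set of $r$ sites have no edge between them with probability
$$(1-1/(4D))^{\Delta r}\le e^{-t^2/8}.$$
The number of such pairs of sets is at most $(4eD)^t(ew/r)^r<e^{t^2/8}$. A union bound finishes the proof. $\square$

*3) The construction.* Let $M=2^k$ exceed a sufficiently large absolute constant, and put $w=M^2$. For each *scale* $i=1,\dots,k$, set
$$r_i=w/2^i,\qquad t_i=\lceil5M2^{-i/4}\rceil,\qquad D_i=i^2M.$$

These values satisfy the hypotheses of Lemma 4. First, $t_i\ge5M^{3/4}$ and $D_i\le M^3$. Second, since $1+i\le\frac32\,2^{i/2}$,
$$16r_i\ln(ew/r_i)\le16(1+i)2^{-i}M^2\le24\cdot2^{-i/2}M^2\le t_i^2.$$
Let $Q_i$ be the vertex set supplied by the lemma, using the same $w$ sites at every scale. We also have $t_i\le6M2^{-i/4}$, so $\sum_it_i\le32M$ and $\sum_ii^2t_i=O(M)$.

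A block is built as follows.

- Each site becomes a clique of $a$ fragile users with threshold $a$.
- Each scale $i$ has a clique $\mathcal Q_i$ of tolerant users with threshold $2at_i$. It consists of $a$ copies of every vertex of $Q_i$.
- Each copy of a vertex is joined to all users at the sites adjacent to that vertex.

There are no other edges within a block. Let $G$ be the join of $C$ such blocks. It has $O(aCM^2)$ users, and its thresholds lie in $[a,12aM]$. Placing the fragile users of block $c$ on channel $c$ gives
$$W^*\ge aCM^2. \tag{4}$$

*4) Every equilibrium is small.* Fix an equilibrium. The tolerant users of scale $i$, taken over all blocks, form a clique. Hence at most $2at_iC$ of them are active. Summing over the scales, at most $64aCM$ tolerant users are active.

Call a block *depleted* if, for some $i$, more than half of its $4aD_it_i$ users in $\mathcal Q_i$ are active. For a given $i$, this happens in at most $C/D_i$ blocks. So at most $\sum_iC/(i^2M)\le2C/M$ blocks are depleted. Together they contain at most $2aCM$ fragile users.

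Now let $c$ be a channel owned by a block that is not depleted. Let $Z$ be the number of fragile users on $c$. We claim that $Z<aM$.

Suppose not. Since $Z\le aw$, there is a scale $i$ with
$$ar_i\le Z\le2ar_i. \tag{5}$$
By Lemma 4(i), the number of edges between these $Z$ users and the block's clique $\mathcal Q_i$ is at most
$$Z\cdot aD_it_i^2/r_i\le2a^2D_it_i^2.$$
At least $2aD_it_i$ users of $\mathcal Q_i$ are dormant. One of them, say $v$, therefore has at most $at_i$ fragile neighbors on $c$.

User $v$ is blocked on $c$, so it has at least $2at_i$ neighbors there. All users on $c$ belong to this block, and the tolerant neighbors of $v$ in the block all lie in $\mathcal Q_i$. Hence at least $at_i$ users of $\mathcal Q_i$ are on $c$.

List $at_i$ of these users, keeping copies of the same vertex consecutive, and deal them cyclically into $a$ groups. Each group consists of copies of $t_i$ distinct vertices. By Lemma 4(ii), each group misses fewer than $r_i$ sites.

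A site adjacent to $g$ of the groups can have at most $a-g$ satisfied users on $c$. This is exactly the number of groups that miss it. Summing over the sites gives $Z<ar_i$, which contradicts (5) and proves the claim.

By Lemma 3, a mixed channel carries at most $24aM$ users. So every channel that is not owned by a depleted block carries at most $24aM$ fragile users. Adding the three counts, the welfare is at most
$$64aCM+2aCM+24aCM=90aCM.$$
By (4), $\mathrm{PoS}\ge M/90$.

*5) Choice of parameters.* There is an absolute constant $K$ such that the game has at most $K^2aCM^2$ users and thresholds at most $KaM$. Let $\mu=\min\{b/a,\sqrt{N/(aC)}\}$.

If $\mu$ exceeds a sufficiently large absolute constant, take the largest power of two $M\le\mu/K$. The game then has at most $N$ users, thresholds in $[a,b]$, and $\mathrm{PoS}\ge\mu/(180K)$. For smaller $\mu$, the bound $\mathrm{PoS}\ge1$ suffices. $\square$

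### E. Proof of Theorem 5

*Part 1.* Take a set $X$ of $k$ users with threshold $N$, each adjacent to all other users. Take an independent set $Y$ of $k$ users with threshold $k$. Join each $y\in Y$ to its own $k-1$ disjoint pairs of fragile users. The two users in a pair are adjacent and have threshold $1$. Then $N=2k^2$. Splitting every pair between the two channels gives $W^*\ge2k(k-1)$.

In an equilibrium, all of $X$ is active. If $X$ uses both channels, every fragile user is dormant. Otherwise, suppose $X$ is on channel $1$. Each $y\in Y$ is blocked there, but has at most $k-1$ neighbors on channel $2$. So all of $Y$ is on channel $2$, and again every fragile user is dormant. The welfare is at most $2k$, and $\mathrm{PoS}\ge k-1$.

*Part 2.* We need the following hypergraph.

**Lemma 5.** *Fix $h\ge2$, $0<\varepsilon<1$ and $K>0$. For large $w$, there is an $h$-uniform hypergraph on $w$ sites in which distinct hyperedges share at most one site, and every set of at least $\varepsilon w$ sites contains more than $Kw$ hyperedges.*

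*Proof.* Include each $h$-set independently with probability $p=w^{5/4-h}$. A set of $\lceil\varepsilon w\rceil$ sites contains $\Theta(w^{5/4})$ hyperedges in expectation. By the Chernoff bound and a union bound over at most $2^w$ sets, with high probability all of them contain $\Omega(w^{5/4})$ hyperedges.

The expected number of pairs of hyperedges sharing two or more sites is $O(w^{2h-2}p^2)=O(w^{1/2})$. With high probability there are at most $w$ such pairs. Delete one hyperedge from each. $\square$

Apply Lemma 5 with $K=C(a+1)$. Replace each site by a clique of $aC$ fragile users with threshold $a$. Make each hyperedge a tolerant user with threshold $ah+1$. It is adjacent to all users at its sites and to every hyperedge that it meets. The fragile users can all be satisfied together, so $W^*\ge aCw$.

Fix an equilibrium and a channel $c$. Let $m_\sigma$ be the number of hyperedges on $c$ that contain site $\sigma$. Let $z_\sigma$ be the number of fragile users of $\sigma$ on $c$.

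A hyperedge $f$ on $c$ is satisfied, and it meets any other hyperedge in at most one site. Hence $\sum_{\sigma\in f}(m_\sigma-1)\le ah$. By the Cauchy–Schwarz inequality,
$$\sum_{\sigma\in f}\frac1{m_\sigma}\ge\frac h{a+1}.$$
Summed over all $f$ on $c$, the left side is at most $w$. So each channel carries at most $(a+1)w/h$ hyperedges, and at most $Kw$ hyperedges are active in total.

Suppose at least $\varepsilon w$ sites have $z_\sigma>0$. By Lemma 5, these sites contain a dormant hyperedge. Each of its sites has a satisfied fragile user on $c$, so $z_\sigma+m_\sigma\le a$ there. The hyperedge therefore has at most $ah$ neighbors on $c$ and is not blocked, a contradiction.

Each channel thus carries at most $(a+1)w/h+\varepsilon aw$ users. As $\varepsilon\to0$, the resulting lower bound on the $\mathrm{PoS}$ tends to $ah/(a+1)=\rho(a,b)/2$. $\square$
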